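# Limits of Markov Measures on Directed Acyclic Graphs under the Topology of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbie and Gupta showed that conditional independence among three variables passes to a weak limit if one of the two conditional laws converges in Hellwig's topology of information. We consider weakly convergent measures on Polish spaces that are Markov with respect to a finite directed acyclic graph, and we require a prescribed family of conditional laws to converge in that topology. We determine the set of limits exactly in two cases. In the first, the graph is arbitrary and the prescribed laws are *forward*, as is the law of a vertex given its parents. In the second, the family is arbitrary and the graph is *weakly decomposable*, as are decomposable graphs and polytrees. In both cases the limits are the measures that become Markov when each vertex receives a hidden coordinate that leaves the prescribed laws unchanged and is trivial at isolated points. A four-vertex example shows that this description can fail outside the two cases. When the prescribed laws are those of vertices given their parents, we also obtain graphical criteria for the conditional independences that survive and for the other conditional laws that converge. These criteria are complete if each space either is discrete with at least two points or has two non-isolated points.

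## 1. Introduction

Let $\mathbf X_1,\dots,\mathbf X_d$ be Polish spaces attached to the vertices of a directed acyclic graph $G$. Let $\mu_n$ be probability measures on their product under which each coordinate is conditionally independent of the earlier ones given its parents. A weak limit of such measures may violate these constraints. For the graph $2\leftarrow1\to3$, Barbie and Gupta (2014, Theorem 4.5) proved that the constraint survives if the law of $X_2$ given $X_1$ converges in the topology of information. They did so by showing that the map which glues two measures conditionally independently is continuous.

On a larger graph one seldom controls every conditional law. In a sequential decision problem, for instance, one may assume regularity of the laws chosen by nature, but not of those chosen by the decision makers. Some constraints then survive and others do not. This leads to the following question: if a given family $\mathcal R$ of conditional laws converges in the topology of information, which measures can occur as limits?

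Our main result, Theorem 4.4, answers this by a necessary and sufficient condition. It applies to every graph if the laws in $\mathcal R$ are forward, and to every family $\mathcal R$ if the graph is weakly decomposable (Definition 4). No assumption is made on the Polish spaces. The theorem of Barbie and Gupta follows from one implication for one graph and one family. We then derive graphical criteria for families consisting of laws of vertices given their parents. We also show that the condition of Theorem 4.4 is not necessary for general graphs and families.

### 1.1. Previous Work

Jordan (1977) preserved information constraints in the limit by assuming continuous conditional laws. Hellwig (1996) introduced the topology of information to avoid that assumption, and Barbie and Gupta (2014) supplied the gluing theorem that his argument needs. Eder (2019) gave another proof of the gluing theorem and characterized the compact sets of the topology. Backhoff-Veraguas et al. (2020) identified it with the other adapted topologies in finite discrete time.

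Other work concerns the closedness of conditional independence. Lauritzen (2024) proved closedness in total variation. Boeken et al. (2026) proved weak closedness under equicontinuity of one kernel, and weak density when the conditioning space has no isolated points. Cheridito and Eckstein (2023, Proposition 3.3) showed that the Markov measures of a directed acyclic graph are closed in total variation, weakly closed on discrete spaces, and not weakly closed in general. None of these results describes the limits when only some conditional laws converge.

The closest idea to our hidden coordinates is that of Bartl et al. (2021), who complete the space of stochastic processes by adding a filtration. A graph has many conditioning sets that are not nested, and the difficulty is to control all of them with one hidden coordinate per vertex.

Our proofs borrow the following tools:

- exchangeable arrays as limit objects (Austin, 2008; Diaconis and Janson, 2008);
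- the comparison of copies of a network with resampled sources (Navascués and Wolfe, 2020);
- iterated conditional expectations as coordinates (Hoover and Keisler, 1984);
- the standard additive secret sharing scheme of cryptography.

### 1.2. Outline of the Paper

Section 2 recalls facts on graphs and arrays. Section 3 defines the topology of information and the hidden-coordinate models. Section 4 contains the main result and relates it to the theorem of Barbie and Gupta. Section 5 derives the graphical criteria. Section 6 gives the counterexample and two open problems, and Section 7 concludes. The longer proofs are in the appendices.

### 1.3. Notation

We write $\wp_w(\mathbf Y)$ for the probability measures on a Polish space $\mathbf Y$ with the weak topology. The total variation norm is $\|\nu\|_{TV}=\sup_{|f|\le1}\int f\,d\nu$.

The vertex set is $V=\{1,\dots,d\}$, and every edge points from a smaller to a larger number. We put $[v]=\{1,\dots,v\}$. The parents of $v$ form the set $\mathrm{pa}(v)$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ is its family. For $T\subset V$, $\mathrm{pa}(T)$ is the set of vertices outside $T$ with a child in $T$, and $\mathrm{An}(T)$ consists of $T$ and its ancestors. A set used as a subscript denotes a product or a subvector.

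The countable set of isolated points of $\mathbf X_v$ is $\mathbf I_v$. We fix a compact metric space $\bar{\mathbf X}_v$ containing $\mathbf X_v$ as a dense Borel subspace. Points of $\mathbf I_v$ remain isolated in $\bar{\mathbf X}_v$. Finally, $U_1,\dots,U_d$ are independent and uniform on $[0,1]$.

## 2. Preliminaries

### 2.1. Conditional Independence

A random vector $X$, or its law, is *Markov* with respect to $G$ if $X_v\perp X_{[v-1]}\mid X_{\mathrm{pa}(v)}$ for every $v$.

A set $T$ of vertices is *complete* if any two of its members are joined by an edge, and *ancestral* if $\mathrm{An}(T)=T$. The *moral graph* is the undirected graph that joins any two members of a common family. For disjoint $I,J,K$, the set $K$ *d-separates* $I$ from $J$ if it meets every path from $I$ to $J$ in the moral graph of the subgraph induced on $\mathrm{An}(I\cup J\cup K)$. It suffices to find such a separation for a larger ancestral set.

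**Lemma 2.1.**

1. A measure is Markov if and only if it is the law of the solution of $X_v=\phi_v(X_{\mathrm{pa}(v)},U_v)$, $v\in V$, for some Borel maps $\phi_v$.
2. A vector is Markov if and only if $X_I\perp X_J\mid X_K$ whenever $K$ d-separates $I$ from $J$.
3. There is a Markov vector with binary coordinates that satisfies no other such relation.

*Proof.* See, respectively, Cheridito and Eckstein (2023, Remark 3.2), Lauritzen et al. (1990), and Meek (1995). ∎

### 2.2. Exchangeable Arrays

Consider an array $(W_k)$ with values in a compact metric space, indexed by the nonempty finite sequences $k$ of distinct positive integers. It is *exchangeable* if its law is invariant under permutations of the integers. It is *dissociated* if subarrays over disjoint sets of integers are independent.

**Lemma 2.2** (Aldous, Hoover; see Kallenberg, 2005, Theorem 7.22 and Lemma 7.35). An exchangeable dissociated array has the same law as an array of the form
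$$W_{(k_1,\dots,k_m)}=F_m\big((\xi_{\{k_i:\,i\in I\}})_{\emptyset\ne I\subset[m]}\big).$$
Here the $F_m$ are Borel, and the $\xi_B$, indexed by the nonempty finite sets of positive integers, are independent and uniform on $[0,1]$.

## 3. The Topology of Information

### 3.1. Motivation

**Example 1.** Let $G$ be $2\leftarrow1\to3$, with all spaces equal to $[0,1]$, and let $\beta$ be a fair bit. The vector $(\beta/n,\beta,\beta)$ is Markov, while its limit $(0,\beta,\beta)$ is not. The first coordinate stores $\beta$ at a scale that disappears in the limit. If we record $\beta$ as a hidden coordinate at vertex 1, the Markov property is restored. □

We will see that, in the two cases of our theorem, such hidden coordinates account for every limit.

### 3.2. Convergence of Conditional Laws

If $(Y,Z)$ has law $\lambda$ on a product $\mathbf Y\times\mathbf Z$ of Polish spaces, let $\psi(\lambda)\in\wp_w(\mathbf Y\times\wp_w(\mathbf Z))$ be the law of $(Y,\mathrm{law}(Z\mid Y))$.

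**Definition 1** (Hellwig, 1996). The *topology of information* is the coarsest topology that makes $\psi$ continuous. The resulting space of measures is denoted by $\wp_I(\mathbf Y\times\mathbf Z)$.

This topology is metrizable and finer than the weak topology (Barbie and Gupta, 2014, Lemma 5.1 and Corollary 4.6). In the next lemma, $\bar{\mathbf Z}$ is a metric compactification of $\mathbf Z$. Part 3 is known; see Eckstein and Pammer (2024) for the comparison of adapted distances with total variation.

**Lemma 3.1.** Let $(Y_n,Z_n)\sim\lambda_n$ and $(Y,Z)\sim\lambda$, with $\lambda_n\to\lambda$ weakly.

1. If $\lambda_n\to\lambda$ in $\wp_I$, then $\|\mathbb E[g(Z_n)\mid Y_n]\|_2\to\|\mathbb E[g(Z)\mid Y]\|_2$ for all $g\in C(\bar{\mathbf Z})$.
2. Suppose that for each $g\in C(\bar{\mathbf Z})$ with $|g|\le1$ and each $\varepsilon>0$ there is $h\in C_b(\mathbf Y)$ with
$$\|\mathbb E[g(Z)\mid Y]-h(Y)\|_1\le\varepsilon,\qquad \limsup_n\|\mathbb E[g(Z_n)\mid Y_n]-h(Y_n)\|_1\le\varepsilon .$$
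Then $\lambda_n\to\lambda$ in $\wp_I$.
3. If $\psi(\lambda_n)$ converges and $\|\lambda_n-\lambda_n'\|_{TV}\to0$, then $\psi(\lambda_n')$ has the same limit.

*Proof.* See Appendix A. ∎

### 3.3. Pairs and Lifts

**Definition 2.** A *pair* $(S\mid T)$ consists of disjoint sets $S\neq\emptyset$ and $T$ of vertices. Suppose that $\mu_n\to\mu$ in $\wp_w(\mathbf X_V)$. The pair is *convergent* if the marginals of $\mu_n$ converge to that of $\mu$ in $\wp_I(\mathbf X_T\times\mathbf X_S)$. For a family $\mathcal R$ of pairs, $\mu$ is an *$\mathcal R$-limit* if it is the weak limit of a sequence of Markov measures along which every pair in $\mathcal R$ is convergent.

**Definition 3.** A *lift* of $\mu$ is a Markov vector $M$ with coordinates $M_v=(X_v,H_v)\in\mathbf X_v\times[0,1]$ such that $X\sim\mu$ and $H_v=0$ whenever $X_v\in\mathbf I_v$. The lift is *silent* on $(S\mid T)$ if $X_S\perp H_T\mid X_T$.

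Conditional expectations are orthogonal projections, so silence is equivalent to
$$\|\mathbb E[g(X_S)\mid M_T]\|_2=\|\mathbb E[g(X_S)\mid X_T]\|_2\quad\text{for all }g\in C(\bar{\mathbf X}_S).\tag{1}$$

**Definition 4.**

1. A pair $(S\mid T)$ is *forward* if $S\cap\mathrm{An}(T)=\emptyset$ and $T$ d-separates $S$ from $\mathrm{An}(T)\setminus T$.
2. For $v\in V$, take the moral graph of the subgraph induced on $[v-1]$ and delete $\mathrm{pa}(v)$. For each connected component $W$ that remains, let $\mathrm{bd}(W)\subset\mathrm{pa}(v)$ be its set of neighbours in that moral graph. The graph $G$ is *weakly decomposable* if its vertices can be numbered so that all these sets $\mathrm{bd}(W)$ are complete in $G$.

The *mechanism* $(v\mid\mathrm{pa}(v))$ of a vertex is forward. So is every pair with $T$ ancestral, which includes Hellwig's pairs (future $\mid$ past).

A graph whose parent sets are all complete is weakly decomposable. This covers decomposable graphical models, and in particular Markov chains of any order. Polytrees, meaning graphs without undirected cycles, are weakly decomposable because two vertices in $\mathrm{bd}(W)$ would close a cycle through $v$. Every graph with at most three vertices is weakly decomposable as well.

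## 4. Limits of Convergent Sequences

### 4.1. Auxiliary Results

The first lemma turns a lift into a sequence by storing the hidden coordinates at a small scale.

**Lemma 4.1.** For every lift of $\mu$, there are finitely supported Markov measures $\mu_n\to\mu$ along which a pair is convergent if and only if the lift is silent on it.

*Proof.* See Appendix B. ∎

The next two lemmas go in the opposite direction. The obstacle is that two vertices may jointly hold information that leaves no trace in the limit of anything either one holds alone. In both proofs, this joint information is recovered and then split into secret shares.

**Lemma 4.2.** Let $G$ be arbitrary, and let Markov measures $\mu_n$ converge weakly to $\mu$. There are a lift of $\mu$ and a subsequence along which

1. the lift is silent on every convergent forward pair;
2. every pair on which the lift is silent, forward or not, is convergent.

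*Proof.* See Appendix C. ∎

**Lemma 4.3.** Let $G$ be weakly decomposable, and let Markov measures $\mu_n$ converge weakly to $\mu$. Then $\mu$ has a lift that is silent on every convergent pair.

*Proof.* See Appendix D. ∎

### 4.2. Main Result

**Theorem 4.4.** Let $G$ be a finite directed acyclic graph, let the $\mathbf X_v$ be Polish spaces, and let $\mathcal R$ be a family of pairs. Assume that

- (a) every pair in $\mathcal R$ is forward, or
- (b) $G$ is weakly decomposable.

Then $\mu$ is an $\mathcal R$-limit if and only if it has a lift that is silent on every pair in $\mathcal R$. The "if" part needs neither (a) nor (b), and the approximating measures can be taken finitely supported.

*Proof.* The "if" part is Lemma 4.1. The "only if" part is Lemma 4.2(1) in case (a), and Lemma 4.3 in case (b). ∎

The next example uses pairs that are not forward. It shows that limits can obey inequalities as well as conditional independences.

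**Example 2.** Let all spaces be $[0,1]$. On the chain $1\to2\to3\to4$, take $\mathcal R=\{(3\mid2),(2\mid3)\}$. The $\mathcal R$-limits are exactly the measures with
$$X_1\perp X_3\mid X_2\qquad\text{and}\qquad X_4\perp X_2\mid X_3 .$$
Indeed, a silent lift has $X_3\perp M_1\mid M_2$ and $X_3\perp H_2\mid X_2$, which give the first relation. The second is symmetric. Conversely, $H_2=X_1$, $H_3=X_4$, $H_1=H_4=0$ defines a silent lift. One such limit has independent fair bits $X_1,X_2,X_3$ and $X_4=X_1\oplus X_2X_3$. This is the box of Popescu and Rohrlich (1994).

Now take the chain on five vertices with $\mathcal R=\{(2\mid3),(4\mid3)\}$. Consider a limit in which $X_3$ is constant, $X_2,X_4$ are fair bits, and $X_1,X_5$ are binary. In a silent lift, $M_3,X_2,X_4$ are independent and $(X_1,X_2)\perp(X_4,X_5)\mid M_3$. Hence $(X_1,X_5)$ arises from a mixture of deterministic responses of $X_1$ to $X_2$ and of $X_5$ to $X_4$. No such responses satisfy $X_1\oplus X_5=X_2X_4$ for all four inputs. The limit therefore obeys the Bell inequality $\mathbb P(X_1\oplus X_5=X_2X_4)\le3/4$. □

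### 4.3. Revisiting Example 1

For three variables, we can list all families of pairs that protect the constraint.

**Corollary 4.5.** Let $G$ be $2\leftarrow1\to3$. If $\mathcal R$ contains a pair with $T=\{1\}$, then every $\mathcal R$-limit satisfies $X_2\perp X_3\mid X_1$. The converse holds if $\mathbf X_1$ has a non-isolated point and $\mathbf X_2,\mathbf X_3$ have at least two points.

*Proof.* In the first case, by symmetry, we may assume that the limit has a lift with $X_2\perp H_1\mid X_1$. Together with $X_2\perp X_3\mid M_1$, this gives the claim.

For the converse, let $X_1$ be a fixed non-isolated point, let $H_1$ be a fair bit, and let $H_2=H_3=0$. Let $X_2$ and $X_3$ be injective functions of $H_1$. This lift is silent on every pair with $T\ne\{1\}$, and $X$ is not Markov. ∎

### 4.4. Relation to Barbie and Gupta (2014)

Their theorem concerns measures $\lambda\in\wp_I(\mathbf X_1\times\mathbf X_2)$ and $\nu\in\wp_w(\mathbf X_1\times\mathbf X_3)$ with the same first marginal. It states that
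$$\varphi(\lambda,\nu)=\lambda(dx_2\mid x_1)\,\nu(dx_1,dx_3)$$
is weakly continuous in $(\lambda,\nu)$.

To recover it, let $(\lambda_n,\nu_n)\to(\lambda,\nu)$. The measures $\varphi(\lambda_n,\nu_n)$ are tight. Each limit point has marginals $\lambda$ and $\nu$ and is Markov by Corollary 4.5. It therefore equals $\varphi(\lambda,\nu)$.

Their Open Problem 2 asks whether one of $(2\mid1)$ and $(3\mid1)$ must be convergent whenever the limit is Markov. For weak convergence the answer is no. Take $X_1=0$, let $H_1$ encode two independent fair bits, let $X_2$ and $X_3$ be these bits, and apply Lemma 4.1.

## 5. Graphical Criteria

In this section $R\subset V$, and $\mathcal R$ consists of the mechanisms of the vertices in $R$.

Let $N$ be the set of vertices whose space is not discrete. Introduce a new vertex $v'$ for each $v\in N$, and put $T'=\{v':v\in T\cap N\}$. Define a graph $G_R$ on $V\cup V'$, ordered as $1,1',2,2',\dots$, as follows:

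- the parents of $v\in R$ are $\mathrm{pa}(v)$;
- the parents of $v\notin R$ are $\mathrm{pa}(v)\cup\mathrm{pa}(v)'$;
- the parents of $v'$ are $\mathrm{fa}(v)\cup\mathrm{pa}(v)'$.

**Theorem 5.1.** Let Markov measures $\mu_n$ converge weakly to $\mu$, and suppose that the mechanisms of the vertices in $R$ are convergent.

1. If $I,J,K\subset V$ and $K$ d-separates $I$ from $J$ in $G_R$, then $X_I\perp X_J\mid X_K$ under $\mu$.
2. If $T$ d-separates $S$ from $T'$ in $G_R$, then $(S\mid T)$ is convergent.

Assume further that each $\mathbf X_v$ either is discrete with at least two points or has at least two non-isolated points. Then there is a single such sequence for which no other conditional independence between sets of coordinates holds in the limit, and no other pair is convergent.

*Proof.* Attach $X_v$ to $v$ and $H_v$ to $v'$. By the chain rule, $M_v\perp M_{[v-1]}\mid M_{\mathrm{pa}(v)}$ is equivalent to the two relations
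$$X_v\perp M_{[v-1]}\mid M_{\mathrm{pa}(v)},\qquad H_v\perp M_{[v-1]}\mid X_v,M_{\mathrm{pa}(v)} .$$
The first relation and silence on the mechanism of $v$ are together equivalent to $X_v\perp M_{[v-1]}\mid X_{\mathrm{pa}(v)}$. Thus $M$ is Markov for $G$ and silent on $\mathcal R$ exactly when $(X,H_N)$ is Markov for $G_R$.

Given any subsequence, Lemma 4.2 provides a further subsequence and a lift that is silent on $\mathcal R$. Lemma 2.1(2), applied to $G_R$, proves Part 1. It also shows that the lift is silent on each pair in Part 2. Such a pair is convergent along the further subsequence by Lemma 4.2(2), and hence along the whole sequence.

For the last claim, take the binary vector of Lemma 2.1(3) for $G_R$. Identify the values at $v$ with two points of $\mathbf X_v$, chosen non-isolated if $v\in N$. This is a lift, and Lemma 4.1 provides the sequence. ∎

Part 2 gives convergence in the topology of information, whereas the gluing theorem gives weak convergence only. On the chain $1\to2\to3$ with $R=\{2,3\}$ and spaces $[0,1]$, for instance, $(3\mid1)$ is always convergent, while $(1\mid2)$ need not be.

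We now return to the gluing map. By induction on $v$, a Markov measure is determined by its marginals on the families $\mathrm{fa}(v)$. Let $\mathbf P$ be the set of these tuples of marginals, and let $\varphi:\mathbf P\to\wp_w(\mathbf X_V)$ recover the measure. We regard $\mathbf P$ as a subset of a product. Its $v$-th factor is $\wp_I(\mathbf X_{\mathrm{pa}(v)}\times\mathbf X_v)$ for $v\in R$, and $\wp_w(\mathbf X_{\mathrm{fa}(v)})$ otherwise.

**Corollary 5.2.** The set $\mathbf P$ is closed and $\varphi$ is continuous provided that

- (i) every proper ancestor of a vertex outside $R$ is a parent of that vertex;
- (ii) any two vertices outside $R$ with a common ancestor are adjacent.

The converse holds if every $\mathbf X_v$ has at least two non-isolated points.

*Proof.* By the tightness argument of Section 4.4, $\mathbf P$ is closed and $\varphi$ is continuous exactly when every $\mathcal R$-limit is Markov.

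Assume (i) and (ii). We show that $A=\mathrm{pa}(v)$ d-separates $v$ from $[v-1]\setminus A$ in $G_R$, so that Theorem 5.1(1) applies. For $v\in R$ this holds because $A$ is the parent set of $v$ in $G_R$.

For $v\notin R$, the set $A$ is ancestral by (i). The set $W=\mathrm{An}([v-1]\setminus(A\cup R))$ is disjoint from $A$ by (ii). The set $[v]\cup A'\cup W'$ is ancestral in $G_R$. Within it, every family that meets $\{v\}\cup A'$ lies in $\{v\}\cup A'\cup A$. This proves the separation.

If (i) or (ii) fails, there are nonadjacent vertices $u<v$ with $v\notin R$, and a vertex $w\in\mathrm{An}(u)\cap\mathrm{An}(v)$ such that $w=u$ or $u\notin R$. Place one fair bit in the hidden coordinates of $w$ and all its descendants, and set the other hidden coordinates to zero. Let $X_u$ and $X_v$ display this bit, and let the other $X$-coordinates be constant, using non-isolated points throughout. This lift is silent on $\mathcal R$, and $X$ is not Markov. ∎

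## 6. The Role of the Hypotheses

### 6.1. A Counterexample on Four Vertices

Hypotheses (a) and (b) of Theorem 4.4 cannot both be dropped. By the remarks after Definition 4, a counterexample needs at least four vertices.

Ours uses conditional disclosure of a secret (Gertner et al., 2000). Chor and Kushilevitz (1993) studied a different obstruction to secret sharing on infinite domains.

**Theorem 6.1.** Let $G$ have the edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$, with all spaces equal to $[0,1]$. Let
$$\mathcal R=\{(2\mid1),\ (3\mid1),\ (1\mid\{2,3,4\})\}.$$
There is an $\mathcal R$-limit that has no lift silent on $\mathcal R$.

*Proof.* See Appendix E. ∎

### 6.2. Discussion

Theorem 6.1 leaves the general case without a description of the limits. We also do not claim that weak decomposability is the weakest condition on the graph.

**Open Problem 1.** For which graphs does the conclusion of Theorem 4.4 hold for all families of pairs and all Polish spaces?

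**Open Problem 2.** Does it hold for every graph and every family if the limit $\mu$ has finite support? The limit in Theorem 6.1 has two nonatomic coordinates.

## 7. Conclusion

We determined which measures arise as limits of Markov measures when prescribed conditional laws converge in the topology of information. The description covers forward laws on arbitrary graphs and arbitrary laws on weakly decomposable graphs. In these cases a question about sequences reduces to conditional independence in a single model with hidden coordinates. When the prescribed laws are mechanisms, the hidden model is the Markov model of the explicit graph $G_R$.

## Appendix A. Proof of Lemma 3.1

For Part 1, integrate the bounded continuous function $(y,\zeta)\mapsto(\int g\,d\zeta)^2$ against $\psi(\lambda_n)$.

For Part 2, let $(g_k)$ be dense in the unit ball of $C(\bar{\mathbf Z})$. The map $\zeta\mapsto(\int g_k\,d\zeta)_k$ embeds $\wp_w(\mathbf Z)$ topologically in $[-1,1]^{\mathbb N}$. It therefore suffices to prove, for each $m$, that
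$$\big(Y_n,(\mathbb E[g_k(Z_n)\mid Y_n])_{k\le m}\big)\longrightarrow\big(Y,(\mathbb E[g_k(Z)\mid Y])_{k\le m}\big)\quad\text{in law.}\tag{2}$$
This convergence holds when the conditional expectations are replaced by the continuous functions $h_k$ of the hypothesis. The replacement changes the integral of a bounded 1-Lipschitz test function by at most $m\varepsilon+o(1)$ on each side. Letting $\varepsilon\to0$ proves (2).

For Part 3, the triangle inequality gives
$$\int\|\lambda_n(\cdot\mid y)-\lambda_n'(\cdot\mid y)\|_{TV}\,\lambda_n^{\mathbf Y}(dy)\le2\|\lambda_n-\lambda_n'\|_{TV}.$$
Give $\wp_w(\mathbf Z)$ the bounded Lipschitz metric, which is dominated by total variation. For a bounded $L$-Lipschitz function $F$, the integrals against $\psi(\lambda_n)$ and $\psi(\lambda_n')$ then differ by at most $(2L+\|F\|_\infty)\|\lambda_n-\lambda_n'\|_{TV}$. ∎

## Appendix B. Proof of Lemma 4.1

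*Step 1: Encoding.* The variable $M_v$ takes values in the union of $\mathbf I_v\times\{0\}$ and $(\mathbf X_v\setminus\mathbf I_v)\times[0,1]$. Partition this union by its two parts and by the first $k$ members of a countable base of $\mathbf X_v\times[0,1]$.

Choose a point $(x,h)$ in each nonempty cell. Label each cell of the first part by its $x$; these labels are distinct. Label each remaining cell by a previously unused point within distance $1/k$ of its $x$. This is possible because every neighbourhood of a non-isolated point is infinite.

Let $q_v^k$ send each point to the label of its cell. Then $q^k_v(M_v)\to X_v$ almost surely, and $\sigma(q_v^k(M_v))$ increases to $\sigma(M_v)$.

*Step 2: Restoring the Markov property.* Fix $n$ and write $Q_v=q_v^{k_v}(M_v)$. Once $k_v$ is fixed, martingale convergence gives
$$\sum_y\mathbb E\big|\mathbb P(Q_v=y\mid M_{\mathrm{pa}(v)})-\mathbb P(Q_v=y\mid Q_{\mathrm{pa}(v)})\big|\le\frac1n\tag{3}$$
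whenever all $k_w$ with $w<v$ are large enough. Choose $k_d,k_{d-1},\dots,k_1\ge n$ in this order so that (3) holds for every $v$. Call the resulting vector $Q^n$.

Since $M$ is Markov, $M_{\mathrm{pa}(v)}$ may be replaced by $M_{[v-1]}$ in (3). By Jensen's inequality, it may then be replaced by $Q_{[v-1]}$.

Let $\mu_n$ be the finitely supported Markov measure with kernels $\mathbb P(Q_v=\cdot\mid Q_{\mathrm{pa}(v)})$. On null configurations, let these kernels be arbitrary laws on the labels. Replacing the kernels of $\mathrm{law}(Q^n)$ one at a time, starting from the last, gives
$$\|\mu_n-\mathrm{law}(Q^n)\|_{TV}\le d/n.$$
In particular, $\mu_n\to\mu$.

*Step 3: Conditional laws.* For $g\in C(\bar{\mathbf X}_S)$,
$$\|\mathbb E[g(Q^n_S)\mid Q^n_T]-\mathbb E[g(X_S)\mid M_T]\|_2\le\|g(Q^n_S)-g(X_S)\|_2+\|\mathbb E[g(X_S)\mid Q^n_T]-\mathbb E[g(X_S)\mid M_T]\|_2 .$$
Both terms on the right tend to zero by Step 1. We now use the embedding of Appendix A and Lemma 3.1(3). They show that the image under $\psi$ of the $(T,S)$-marginal of $\mu_n$ converges to the law of $(X_T,\mathrm{law}(X_S\mid M_T))$.

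If the lift is silent, the pair is therefore convergent. Otherwise (1) fails for some $g$, and Lemma 3.1(1) shows that the pair is not convergent. ∎

## Appendix C. Proof of Lemma 4.2

We first prove a compactness statement for functions of independent variables.

**Lemma C.1.** For $j$ in a countable set, let $A_j\subset V$ be nonempty, let $\mathbf K_j$ be a compact metric space, and let $f_j^n:[0,1]^{A_j}\to\mathbf K_j$ be Borel. Put $Y^n=(f_j^n(U_{A_j}))_j$. There are Borel maps $f_j$ and a subsequence along which $Y^n$ converges in law to $Y=(f_j(U_{A_j}))_j$ and
$$\|\mathbb E[r(Y^n)\mid U_A]\|_2\to\|\mathbb E[r(Y)\mid U_A]\|_2\tag{4}$$
for all $A\subset V$ and all continuous $r$ on $\prod_j\mathbf K_j$.

*Proof.* Let $\eta_1,\eta_2,\dots$ be independent and uniform. For $k=(k_1,\dots,k_m)$, define $W^n_k\in\prod_j\mathbf K_j$ as follows. Its $j$-th coordinate is $f^n_j(\eta_{k_1},\dots,\eta_{k_m})$ if $|A_j|=m$, and a fixed point otherwise.

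These arrays are exchangeable and dissociated. Along a subsequence they converge in law to an array with the same two properties. Represent that array by Lemma 2.2.

For each $j$, read the $j$-th coordinate of the entry indexed by the increasing enumeration of $A_j$. This shows that $Y^n$ converges in law to a vector $Y$ whose $j$-th coordinate is a Borel function of $(\xi_B)_{\emptyset\ne B\subset A_j}$.

Fix $A$. Put $\iota(w)=w$ for $w\in A$ and $\iota(w)=w+d$ otherwise. Apply $\iota$ to the indices just used and read the corresponding entries. This gives vectors $\tilde Y^n$ and $\tilde Y$ with $(Y^n,\tilde Y^n)\to(Y,\tilde Y)$ in law.

The vector $\tilde Y^n$ is obtained from $Y^n$ by resampling the inputs outside $A$. The vector $\tilde Y$ is obtained from $Y$ by resampling the $\xi_B$ with $B\not\subset A$. Hence
$$\|\mathbb E[r(Y^n)\mid U_A]\|_2^2=\mathbb E[r(Y^n)r(\tilde Y^n)]\longrightarrow\mathbb E[r(Y)r(\tilde Y)]=\|\mathbb E[r(Y)\mid\xi_B,\ B\subset A]\|_2^2 .$$

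It remains to realize the $\xi_B$, $B\subset V$, as functions of $U$. Identify $U_w$ with a family $(U_{w,B})_{B\ni w}$ of independent uniform variables, and set
$$\xi_B=\sum_{w\in B}U_{w,B}\pmod 1.$$
These variables are independent and uniform. The vector $U_A$ determines $\xi_B$ for $B\subset A$ and is independent of $(\xi_B)_{B\not\subset A}$. Thus $Y$ has the required form, and the last limit equals $\|\mathbb E[r(Y)\mid U_A]\|_2^2$. ∎

We now prove Lemma 4.2 in four steps.

*Step 1: Passing to the limit.* By Lemma 2.1(1), write $X^n_v=\phi^n_v(X^n_{\mathrm{pa}(v)},U_v)$ with $X^n\sim\mu_n$. A *cut* is a couple $c=(A,z)$ with $\emptyset\neq A\subset V$ and $z\in\mathbf I_{\mathrm{pa}(A)}$. There are countably many cuts.

Let $f^n_c(U_A)\in\bar{\mathbf X}_A$ solve the equations of the vertices in $A$, with the outside parents held at $z$. The cut with $A=V$ gives $X^n$, and
$$X^n_{\mathrm{pa}(A)}=z\quad\Longrightarrow\quad X^n_A=f^n_c(U_A).\tag{5}$$

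Apply Lemma C.1 to all cuts. We obtain maps $f_c$ and a vector $X\sim\mu$ that is a function of $U$. Since $z$ is isolated, (5) describes a closed set. By the portmanteau theorem, almost surely
$$X_{\mathrm{pa}(A)}=z\quad\Longrightarrow\quad X_A=f_c(U_A).\tag{6}$$

*Step 2: The lift.* Define $H_v$ recursively. It is $0$ if $X_v\in\mathbf I_v$. Otherwise it is the image of $(U_v,M_{\mathrm{pa}(v)})$ under a Borel injection into $[0,1]$.

For $T\subset V$ and $x\in\mathbf X_V$, let $A_T(x)$ be the set of starting points of directed paths, possibly of length zero, that end in $T$ and have $x_w\notin\mathbf I_w$ at all their vertices. Put
$$B_T(x)=(T\setminus A_T(x))\cup\mathrm{pa}(A_T(x)).$$
Every vertex of $B_T(x)$ has an isolated value. Hence $\Gamma_T(x)=(A_T(x),x_{B_T(x)})$ takes countably many values. Decoding the hidden coordinates backwards from $T$ gives the following fact.

> $(*)$ The vector $M_T$ determines $\Gamma_T(X)$. On the event $\{\Gamma_T(X)=(A,z)\}$, it also determines $U_A$.

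Take $T=\mathrm{pa}(v)$. On the event in $(*)$, the couple $(A\cup\{v\},z)$ is a cut to which (6) applies. Thus $X_v$, and hence $M_v$, is almost surely a Borel function of $(M_{\mathrm{pa}(v)},U_v)$. It follows that $M$ is a lift. It also follows that, for every $T$, the vector $M_T$ is a function of $U_{\mathrm{An}(T)}$.

*Step 3: Proof of Part 1.* Let $(S\mid T)$ be forward and convergent, and put $A=\mathrm{An}(T)$. For $g\in C(\bar{\mathbf X}_S)$,
$$\mathbb E[g(X^n_S)\mid U_A]=\mathbb E[g(X^n_S)\mid X^n_A]=\mathbb E[g(X^n_S)\mid X^n_T].$$
The first equality holds because $A$ is ancestral, and the second because the pair is forward. By (4) and Lemma 3.1(1),
$$\|\mathbb E[g(X_S)\mid U_A]\|_2=\|\mathbb E[g(X_S)\mid X_T]\|_2.$$
Since $\sigma(X_T)\subset\sigma(M_T)\subset\sigma(U_A)$ up to null sets, (1) follows.

*Step 4: Proof of Part 2.* Let the lift be silent on $(S\mid T)$. Fix $g\in C(\bar{\mathbf X}_S)$ with $|g|\le1$, and fix $\varepsilon>0$.

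Choose distinct level sets $E_i=\{\Gamma_T=(A_i,z_i)\}$, $i\le m$, of total $\mu$-measure at least $1-\varepsilon$. Let $B_i=(T\setminus A_i)\cup\mathrm{pa}(A_i)$ and $\delta=\varepsilon/m$.

Choose $h\in C(\bar{\mathbf X}_T)$ with $|h|\le1$ and $\|\mathbb E[g(X_S)\mid X_T]-h(X_T)\|_2\le\delta$. Put $r(x)=g(x_S)-h(x_T)$. By silence, $\|\mathbb E[r(X)\mid M_T]\|_2\le\delta$.

If $W$ is a function of $U_{A_i}$, then $W1_{E_i}(X)$ is a function of $M_T$ by $(*)$. Taking the supremum of $\mathbb E[r(X)1_{E_i}(X)W]$ over $\|W\|_2\le1$ gives
$$\|\mathbb E[(r1_{E_i})(X)\mid U_{A_i}]\|_2\le\delta.\tag{7}$$

The set $\{x_{B_i}=z_i\}$ is open and closed in $\bar{\mathbf X}_V$ and contains $E_i$. So there is a continuous $\chi_i:\bar{\mathbf X}_V\to[0,1]$ that vanishes outside this set and satisfies $\|\chi_i-1_{E_i}\|_{L^2(\mu)}\le\delta$.

Let $s_n$ be the sign of $\mathbb E[r(X^n)\mid X^n_T]$. By (5), on the event $\{X^n_{B_i}=z_i\}$ the vector $X^n_T$ coincides with a function of $U_{A_i}$, and hence so does $s_n$. Therefore
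$$\|\mathbb E[r(X^n)\mid X^n_T]\|_1=\mathbb E[r(X^n)s_n]\le2\,\mathbb E\Big|1-\sum_i\chi_i(X^n)\Big|+\sum_i\|\mathbb E[(r\chi_i)(X^n)\mid U_{A_i}]\|_2 .$$
By (4) and (7), the upper limit of the right side is at most $2(\varepsilon+m\delta)+3m\delta=7\varepsilon$. Lemma 3.1(2) now shows that the pair is convergent. ∎

## Appendix D. Proof of Lemma 4.3

Number the vertices as in Definition 4(2), and let $X^n\sim\mu_n$. In this proof, $B$ ranges over the complete sets, including the empty set.

*Step 1: Recording what each complete set knows.* For each $B$, we choose a countable set $\mathcal D_B$ of sequences $f=(f^n)_n$ of Borel functions $\mathbf X_B\to[-1,1]$. A *monomial* is a finite product $F^n=\prod_if_i^n(X^n_{B_i})$ with $f_i\in\mathcal D_{B_i}$. We require three properties.

1. The set $\mathcal D_{\{v\}}$ contains the constant sequences drawn from a countable dense subset of the unit ball of $C(\bar{\mathbf X}_v)$.
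2. For each monomial $F$ and each $B$, a version of $(\mathbb E[F^n\mid X^n_B])_n$ belongs to $\mathcal D_B$.
3. If $f\in\mathcal D_B$, $w\in B$ and $z\in\mathbf I_w$, then $(f^n(z,\cdot))_n\in\mathcal D_{B\setminus\{w\}}$.

Such sets are obtained by starting from property 1 and closing under properties 2 and 3 in countably many rounds.

Put $Z^n_B=(f^n(X^n_B))_{f\in\mathcal D_B}$. By compactness, $(X^n,Z^n)$ converges in law along a subsequence to some $(X,Z)$, with $X\sim\mu$. Let $\mathcal Z_T$ be the $\sigma$-algebra generated by the $Z_B$ with $B\subset T$, completed by the null sets.

The variable $Z_\emptyset$ is constant. By property 1, $Z_{\{v\}}$ determines $X_v$. By property 3 and the argument used for (6), on the event $\{X_w=z\}$ with $w\in B$ and $z\in\mathbf I_w$, the variable $Z_B$ is a function of $Z_{B\setminus\{w\}}$.

*Step 2: A Markov property in the limit.* We claim that
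$$\mathcal Z_{\mathrm{fa}(v)}\perp\mathcal Z_{[v-1]}\mid\mathcal Z_{\mathrm{pa}(v)}.\tag{8}$$
Let $W_1,\dots,W_k$ be the components of Definition 4(2) for $v$. Every complete subset of $[v-1]$ lies in $\mathrm{pa}(v)$ or in some $W_i\cup\mathrm{bd}(W_i)$. A monomial $F$ over subsets of $[v-1]$ therefore factors as $F_0F_1\cdots F_k$. Here $F_0$ involves only $\mathrm{pa}(v)$, and $F_i$ involves only $W_i\cup\mathrm{bd}(W_i)$.

By Lemma 2.1(2), $X^n_{W_i}$ is conditionally independent of $X^n_{[v-1]\setminus W_i}$ given $X^n_{\mathrm{bd}(W_i)}$. Replacing the factors one at a time, and using the Markov property at $v$, we get
$$\mathbb E[F^n\mid X^n_{\mathrm{fa}(v)}]=\mathbb E[F^n\mid X^n_{\mathrm{pa}(v)}]=F_0^n\prod_{i=1}^k\mathbb E[F_i^n\mid X^n_{\mathrm{bd}(W_i)}]=:\hat F^n .$$
Each $\mathrm{bd}(W_i)$ is complete. By property 2, $\hat F$ is thus a monomial over subsets of $\mathrm{pa}(v)$.

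For every monomial $L$ over subsets of $\mathrm{fa}(v)$, we have $\mathbb E[F^nL^n]=\mathbb E[\hat F^nL^n]$. This identity passes to the limit, because monomials are continuous functions of $Z^n$. Their linear combinations are dense in the corresponding $L^2$ spaces. Hence $\mathbb E[F\mid\mathcal Z_{\mathrm{fa}(v)}]=\hat F$, which proves (8).

*Step 3: Distributing shares.* Encode each $Z_B$ by a Borel injection as an element $\hat Z_B$ of $\mathbb R/\mathbb Z$. For $w\in B$, take independent uniform keys $\kappa_{B,w}\in\mathbb R/\mathbb Z$, independent of $(X,Z)$.

Define the share $s_{B,w}=\kappa_{B,w}$, with one exception. If $w=\max B$ and no vertex of $B$ has an isolated value, put
$$s_{B,w}=\hat Z_B-\sum_{u\in B\setminus\{w\}}\kappa_{B,u}.$$
Let $H_v=0$ if $X_v\in\mathbf I_v$. Otherwise let $H_v$ be a Borel injective code of $(s_{B,v})_{B\ni v}$.

For every $T\subset V$ we have, up to null sets,
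$$\mathcal Z_T\subset\sigma(M_T),\qquad M_T\perp(X,Z)\mid\mathcal Z_T .\tag{9}$$

For the inclusion, take $B\subset T$ and use induction on $|B|$. If no vertex of $B$ has an isolated value, the shares sum to $\hat Z_B$. Otherwise Step 1 reduces the recovery of $Z_B$ to a smaller set.

For the independence, condition on $(X,Z)$. The share vectors of different sets $B$ are then independent. If $B\not\subset T$, the shares indexed by $B\cap T$ are independent and uniform. If $B\subset T$, their law depends only on $(X_B,Z_B)$. So the conditional law of $M_T$ is $\mathcal Z_T$-measurable.

*Step 4: The vector $M$ is a lift.* A complete set with maximum $v$ lies in $\mathrm{fa}(v)$. Thus $M_v$ is determined by $M_{\mathrm{pa}(v)}$, $\mathcal Z_{\mathrm{fa}(v)}$ and the keys $\kappa_{\cdot,v}$. Likewise, $M_{[v-1]}$ is determined by $\mathcal Z_{[v-1]}$ and the keys of the earlier vertices.

By (8) and the independence of the keys, $\mathcal Z_{\mathrm{fa}(v)}\vee\sigma(\kappa_{\cdot,v})$ is conditionally independent of $M_{[v-1]}$ given $\mathcal Z_{\mathrm{pa}(v)}$. Since $\mathcal Z_{\mathrm{pa}(v)}\subset\sigma(M_{\mathrm{pa}(v)})\subset\sigma(M_{[v-1]})$, it follows that $M_v\perp M_{[v-1]}\mid M_{\mathrm{pa}(v)}$.

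*Step 5: Silence.* Let $(S\mid T)$ be convergent and let $g\in C(\bar{\mathbf X}_S)$. If $F$ is a linear combination of monomials over subsets of $T$, then $F^n$ is a function of $X^n_T$. By Lemma 3.1(1),
$$|\mathbb E[g(X_S)F]|=\lim_n|\mathbb E[g(X^n_S)F^n]|\le\lim_n\|\mathbb E[g(X^n_S)\mid X^n_T]\|_2\,\|F^n\|_2=\|\mathbb E[g(X_S)\mid X_T]\|_2\,\|F\|_2 .$$
Hence $\|\mathbb E[g(X_S)\mid\mathcal Z_T]\|_2\le\|\mathbb E[g(X_S)\mid X_T]\|_2$. By (9), the left side equals $\|\mathbb E[g(X_S)\mid M_T]\|_2$. The reverse inequality always holds, so (1) follows. ∎

## Appendix E. Proof of Theorem 6.1

Let $C\subset[0,1]$ be compact, nowhere dense, and of positive Lebesgue measure. Put $D=\{(a,b)\in[0,1]^2:a+b\in C\}$. Let $X_1$ be a fair bit and let $X_2,X_3$ be uniform, all three independent. Let
$$X_4=X_1\,1_D(X_2,X_3),$$
and let $\mu$ be the law of $X$.

*Step 1: The measure $\mu$ is an $\mathcal R$-limit.* Partition the unit square into dyadic squares of side $2^{-n}$, and let $D_n$ be the union of those that meet $D$. Define $\nu_n$ like $\mu$, with $D_n$ in place of $D$. Since $D$ is closed, $\|\nu_n-\mu\|_{TV}\to0$.

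We construct a lift of $\nu_n$. Let $H_1$ encode independent fair bits $\beta_\Sigma$, one for each square $\Sigma=I\times J$ of $D_n$. Let $H_2$ encode the bits $\beta_\Sigma$ for which $X_2\in I$. Let $H_3$ encode the bits $\beta_\Sigma\oplus X_1$ for which $X_3\in J$. Put $H_4=0$.

If $(X_2,X_3)\in D_n$, the two lists have exactly one square in common, and they reveal $X_1=X_4$. Otherwise they involve different squares and, given $(X_2,X_3)$, are independent of $X_1$. So this is a lift, and it is silent on $\mathcal R$.

By Lemma 4.1, each $\nu_n$ is an $\mathcal R$-limit. By Lemma 3.1(3), every pair is convergent along $\nu_n\to\mu$. All the topologies involved are metrizable, so a diagonal argument shows that $\mu$ is an $\mathcal R$-limit.

*Step 2: No lift of $\mu$ is silent on $\mathcal R$.* Suppose that $M$ is such a lift. Silence on $(2\mid1)$ and $(3\mid1)$, together with $M_2\perp M_3\mid M_1$, makes $M_1,X_2,X_3$ independent.

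Put $\theta=2X_1-1$. For Borel sets $E,F$, let
$$u(a,m)=\mathbb P(M_2\in E\mid X_2=a,M_1=m),\qquad w(b,m)=\mathbb P(M_3\in F\mid X_3=b,M_1=m).$$
Then
$$k(a,b):=\mathbb E[\theta\,u(a,M_1)\,w(b,M_1)]$$
is a version of $\mathbb E[\theta\,1_E(M_2)1_F(M_3)\mid X_2=a,X_3=b]$. Silence on $(1\mid\{2,3,4\})$ gives $\mathbb E[\theta\mid M_2,M_3]=0$ on the event $\{(X_2,X_3)\notin D\}$. Hence $k=0$ almost everywhere outside $D$.

We show that $k=0$ almost everywhere. Otherwise $|k|>3\eta$ on a set of positive measure, for some $\eta>0$. The function $k(a,b)$ is the inner product of $\theta u(a,M_1)$ and $w(b,M_1)$. These depend measurably on $a$ and $b$ and lie in the unit ball of a separable Hilbert space.

Partition that ball into countably many Borel sets of diameter at most $\eta$. Taking preimages, we find sets $A_0,B_0$ of positive measure such that $k$ varies by at most $2\eta$ on $A_0\times B_0$ and $|k|>3\eta$ at some point of it. Thus $k$ vanishes nowhere on $A_0\times B_0$, and this rectangle lies in $D$ up to a null set.

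However, $1_{A_0}*1_{B_0}$ is continuous and not identically zero. It is therefore positive on an interval, and hence on a subinterval disjoint from $C$. So $(A_0\times B_0)\setminus D$ has positive measure, a contradiction.

It follows that $\mathbb E[\theta\,1_E(M_2)1_F(M_3)]=0$ for all $E,F$. Thus $X_1$ is independent of $(M_2,M_3)$. Since $M_4\perp M_1\mid M_2,M_3$, the variables $X_1$ and $X_4$ are independent. This is false, because the event $\{X_4=1\}$ has positive probability and forces $X_1=1$. ∎
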